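# Apple Tasting with a Warm Start: The Exact Regret Exponent of Pólya-Gamma Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pólya-Gamma Thompson Sampling (PG-TS) replaces each posterior draw by $M$ Gibbs iterations started from the previous sample. Grant and Leslie left open whether it inherits the $O(\sqrt{dT\log T})$ Bayesian regret of exact Thompson Sampling in logistic apple tasting. We answer this by finding its worst-case regret exponent for every $M$. If logits are bounded by $S$ and contexts may react to the learner's actions, the worst-case Bayesian regret is $d(T/d)^{\beta^*+o(1)}$, where
$$\beta^*=\max\left\{\tfrac12,\ \left(1-\frac{S}{\sinh S}\right)^{M}\right\}.$$
The second term is the worst-case autocorrelation of successive samples. There is therefore a sharp threshold for $M$, independent of dimension and horizon. Above it the guarantee carries over, and below it regret is polynomially larger. For fixed or i.i.d. contexts, one iteration per round always suffices. The main tool is a proof that the Pólya-Gamma sampler satisfies the hypercontractive and reverse hypercontractive inequalities of a Gaussian autoregression, for every data set.

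**Keywords:** Apple Tasting, Thompson Sampling, Approximate Inference, Pólya-Gamma Augmentation, Hypercontractivity

## 1 Introduction

In the apple tasting problem (Helmbold et al., 2000), a learner labels items one at a time and sees the true class only when it chooses label 1. Grant and Leslie (2021) study a logistic version and bound the Bayesian regret of Thompson Sampling (TS). Because the posterior is intractable, the policy they implement is PG-TS, which maintains one Markov chain and advances it a fixed number of iterations per round.

The actions of such a policy are correlated, so each action reveals something about the next. This matters in fraud monitoring or spam filtering, where the source of the items can see what was inspected. Borderline items can reveal that the chain is in the lower tail of the posterior. An item worth inspecting is then likely to pass unseen, and the learner gets no feedback from which to correct the error. We determine how much regret this can cause.

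### 1.1 Logistic Contextual Apple Tasting

A parameter $\theta^*\in\Theta\subset\mathbb R^d$ is drawn from a prior $\pi_0$. In round $t\in[T]$ an item arrives with context $x_t$ and class $C_t\sim \mathrm{Bernoulli}(\sigma(x_t^\top\theta^*))$, where $\sigma(z)=(1+e^{-z})^{-1}$. The learner chooses $A_t\in\{0,1\}$ and observes $C_t$ only if $A_t=1$. The expected losses are
$$\mu_t(0,\theta)=l_{01}\sigma(x_t^\top\theta),\qquad \mu_t(1,\theta)=1+(l_{11}-1)\sigma(x_t^\top\theta),\qquad l_{01}>l_{11}\ge0 .$$
With $L=1+l_{01}-l_{11}$ and $\tau=-\log(l_{01}-l_{11})$, we have $\mu_t(0,\theta)-\mu_t(1,\theta)=L(\sigma(x_t^\top\theta)-\sigma(\tau))$.

Let $\alpha_t(\theta)$ minimise $\mu_t(\cdot,\theta)$, with a fixed rule for ties, and let $A_t^*=\alpha_t(\theta^*)$. The Bayesian regret is
$$BR(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu_t(A_t,\theta^*)-\mu_t(A_t^*,\theta^*).$$
The history $\mathcal H_t$ consists of the contexts, actions and revealed classes up to round $t$. It is empty for $t\le0$. Two assumptions hold throughout.

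**Assumption 1 (Bounded Logits).** The set $\Theta$ is compact and convex with non-empty interior, and $\pi_0$ is a Gaussian $N(\mathbf b,\mathbf B)$ restricted to $\Theta$. Contexts lie in a set $\mathcal X$ such that $|x^\top\theta|\le S$ and $x^\top\mathbf Bx\le R^2$ for all $x\in\mathcal X$ and $\theta\in\Theta$.

**Assumption 2 (Reaction Lag).** For an integer $D\ge1$, each $x_t$ is a function of $\mathcal H_{t-D}$ and of independent external randomness.

Lag $D=1$ is the usual adaptive adversary. Fixed and i.i.d. sequences satisfy Assumption 2 for every $D$. In the proofs we condition on the external randomness.

### 1.2 Pólya-Gamma Thompson Sampling

Let $\psi(a)=\log\cosh(a/2)$, so that $\psi''=\sigma'$. Given observations $(x_i,C_i)_{i\le n}$, the posterior is
$$\pi(\mathrm d\theta)\propto\pi_0(\mathrm d\theta)\prod_{i}\exp\{(C_i-\tfrac12)x_i^\top\theta-\psi(x_i^\top\theta)\}.$$
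Write $Q_a$ for the Pólya-Gamma law $PG(1,a)$ on $(0,\infty)$. By Polson et al. (2013),
$$\frac{\mathrm dQ_a}{\mathrm dQ_0}(\omega)=e^{\psi(a)-a^2\omega/2},\qquad w(a):=\int\omega\,\mathrm dQ_a=\frac{\psi'(a)}a\le\frac14. \tag{1}$$
Let $Q_\theta=\bigotimes_iQ_{x_i^\top\theta}$ and $\Pi(\mathrm d\theta,\mathrm d\omega)=\pi(\mathrm d\theta)Q_\theta(\mathrm d\omega)$. One Gibbs iteration from $\theta$ draws $\omega\sim Q_\theta$, and then draws $\theta'$ from the restricted Gaussian
$$\Pi(\mathrm d\theta'\mid\omega)\propto\pi_0(\mathrm d\theta')\prod_i\exp\{(C_i-\tfrac12)x_i^\top\theta'-\tfrac12\omega_i(x_i^\top\theta')^2\}. \tag{2}$$
This defines a $\pi$-reversible kernel $P$.

Let $\pi_t$ and $P_t$ be the posterior and kernel after round $t$. PG-TS draws $\theta_0\sim\pi_0$. In round $t$ it draws $\theta_t\sim P_{t-1}^M(\theta_{t-1},\cdot)$ and plays $A_t=\alpha_t(\theta_t)$.

The results are governed by
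$$\rho(a)=1-\frac{\psi''(a)}{w(a)}=1-\frac a{\sinh a},\qquad \rho=\rho(S),\qquad\gamma=1-\rho .$$
The function $\rho(a)$ increases with $|a|$. It is the fraction of missing information in the augmentation, a classical measure of the speed of data augmentation (Liu, 1994).

### 1.3 Related Literature

PG-TS is due to Dumitrascu et al. (2018), who tune $M$ empirically and report that $M=1$ performs well. Grant and Leslie (2021) adapt it to apple tasting. They argue that its regret is asymptotically sublinear for i.i.d. contexts under further conditions, and leave open whether the guarantee for exact TS carries over. We know of no earlier finite-time regret bound for PG-TS. For exact TS, Neu et al. (2022) prove an $O(\sqrt{dKT\log(2+ST)})$ bound with $K$ actions and adaptive contexts.

Phan et al. (2019) show that small inference errors can make TS incur linear regret. Positive results are available for specially tuned Langevin algorithms. Mazumdar et al. (2020) treat non-contextual bandits, and Xu et al. (2022) treat contextual bandits with an iteration count that depends on the conditioning of the design. These analyses rely on the sampler approaching its target within each round, whereas ours allows any $M$. The danger of reusing randomness against adaptive opponents is familiar from online learning (Hutter and Poland, 2005).

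The Pólya-Gamma sampler is uniformly ergodic (Choi and Hobert, 2013), but can be slow on imbalanced data (Johndrow et al., 2019). Lee and Zhang (2024) bound its mixing time without restricting the logits, by a quantity that grows with the sample size. Ascolani et al. (2024) prove entropy contraction for Gibbs samplers with log-concave targets, and Ascolani and Zanella (2025) apply this to probit augmentation. We borrow from them the idea of comparing a Gibbs update with a partial transport towards the target. Their theorems require joint log-concavity, which $\Pi$ lacks.

Gaussian hypercontractivity is due to Nelson (1973), and its reverse form to Borell (1982). Mossel et al. (2013) use the reverse form to bound transition probabilities between small sets from below. We work with the entropy formulations of these inequalities (Carlen and Cordero-Erausquin, 2009; Beigi and Nair, 2016).

### 1.4 Motivations and Contributions

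A user of PG-TS must choose $M$, and the running time is proportional to it. We determine what this choice costs in regret.

- We prove upper and lower bounds with matching exponents in both $d$ and $T$, for every $M$, $D$ and $S$ (Theorems 1 and 2).
- We show that once $M$ exceeds the threshold by a factor of order $\log(2+S)$, PG-TS matches the bound of Neu et al. (2022) up to a universal constant (Theorem 3).
- We prove forward and reverse hypercontractivity of the Pólya-Gamma sampler, with constants that depend only on $S$ (Theorem 4).

Section 2 gives the regret analysis, and Section 3 proves the inequalities for the sampler.

## 2 Bayesian Regret of Pólya-Gamma Thompson Sampling

**Theorem 1.** *Let $\beta\in[\frac12,1)$ satisfy $\beta>\rho^{MD}$. There is a constant $C=C(S,M,D,\beta)$ such that, for all $d$ and $T$, PG-TS satisfies*
$$BR(T)\le CL\,T^{\beta}\left[d\log(2+R^2T/d)\right]^{1-\beta}.$$
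*The same bound holds for $K$-armed logistic contextual bandits, with $C$ also depending on $K$.*

For fixed or i.i.d. contexts we may take $D$ so large that $\rho^{MD}<\frac12$. Every $M\ge1$ then gives regret $O(\sqrt{dT\log T})$. No condition on the frequency of the informative action is needed.

For the lower bound, fix any losses with $|\tau|<S$, since otherwise one action is always optimal. Let $\mathcal R(d,T)$ be the supremum of the regret of PG-TS over apple tasting problems satisfying Assumptions 1 and 2 with $R=1$.

**Theorem 2.** *Let $\beta=\frac12$ or $\frac12<\beta<\rho^{MD}$. There is $c>0$ such that $\mathcal R(d,T)\ge c\,d^{1-\beta}T^\beta$ for all $T\ge d\ge2$.*

**Corollary 1.** *As $T/d\to\infty$, uniformly in $d\ge2$,*
$$\mathcal R(d,T)=d\,(T/d)^{\max\{1/2,\ \rho^{MD}\}+o(1)}.$$

Against fully adaptive contexts, the threshold is thus $M=\log2/\log(1/\rho)$.

| Logit bound $S$ | 2 | 3 | 5 | 10 |
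|---|---|---|---|---|
| Regret exponent at $M=D=1$ | 0.5 | 0.70 | 0.93 | 0.999 |
| Least $M$ giving exponent $1/2$ at $D=1$ | 1 | 2 | 10 | 764 |

The constant in Theorem 1 can grow very quickly with $S$. Slightly more iterations remove this dependence.

**Theorem 3.** *If $M\ge\frac{\sinh S}{S}\log(8(S+1))$, then for apple tasting with any lag,*
$$BR(T)\le CL\sqrt{dT\log(2+ST)},$$
*where $C$ is a universal constant.*

The proof of Theorem 3 is in Appendix E.

### 2.1 Preliminaries

For $p>0$, write $\|f\|_p=(\int|f|^p)^{1/p}$, with the integral taken under the relevant posterior. The following result is proved in Section 3.

**Theorem 4.** *For every data set, every $k\ge1$ and $q>1$, and all bounded $f,g\ge0$,*
$$\|P^kf\|_q\le\|f\|_{1+\rho^{2k}(q-1)}, \tag{3}$$
$$\int g\,P^kf\,\mathrm d\pi\ge\|f\|_{1-\rho^k}\,\|g\|_{1-\rho^k}. \tag{4}$$

These are the inequalities of Nelson and Borell for a Gaussian autoregression with correlation $\rho$. Expanding (3) with $q=2$ about a constant function gives
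$$\|Pf\|_2\le\rho\|f\|_2\quad\text{whenever }\textstyle\int f\,\mathrm d\pi=0. \tag{5}$$

We prove Theorem 1 in a model with $K$ actions. Action $a$ has a feature $x_{t,a}$ obeying Assumptions 1 and 2, and reveals a $\mathrm{Bernoulli}(\sigma(x_{t,a}^\top\theta^*))$ variable. Up to a term common to all actions, its expected loss is a known constant minus $L\sigma(x_{t,a}^\top\theta^*)$. This includes logistic bandits. It includes apple tasting with $x_{t,1}=x_t$ and $x_{t,0}=0$, because a zero feature changes neither the posterior nor the kernel.

Since $A_t$ is optimal for $\theta_t$,
$$\Delta_t\le L\sum_{a\in\{A_t,A_t^*\}}\left|\sigma(x_{t,a}^\top\theta_t)-\sigma(x_{t,a}^\top\theta^*)\right|. \tag{6}$$

For a fixed value of $\mathcal H_t$, the joint density factorises into a function of $\theta^*$ and a function of $\theta_0,\dots,\theta_{t+1}$. Hence, given $\mathcal H_t$, the parameter $\theta^*$ has law $\pi_t$ and is independent of these samples. We track two densities:

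- $f_t$ is the density of $\theta_t$ given $\mathcal H_{t-1}$, relative to $\pi_{t-1}$.
- $g_t$ is the density of $\theta_t$ given $\mathcal H_t$, relative to $\pi_t$.

Then $g_0=1$, and reversibility and Bayes' rule give
$$f_t=P_{t-1}^Mg_{t-1},\qquad g_t=\frac{f_t\,\mathbb I\{\alpha_t=a\}}{\mathbb P(A_t=a\mid\mathcal H_{t-1})}\,\frac{\mathrm d\pi_{t-1}}{\mathrm d\pi_t}\quad\text{on }\{A_t=a\}. \tag{7}$$
Also, $\mathrm d\pi_{t-1}/\mathrm d\pi_t\le\sigma(S)/\sigma(-S)=e^S$.

### 2.2 Proof of Theorem 1

The density $g_t$ need not approach 1, because every action reveals something about the chain. The first proposition shows that this information does not accumulate. It is proved in Appendix A.

**Proposition 1.** *For all $s>1$ and $t\ge0$, we have $\mathbb E\|g_t\|_s\le(Ke^S)^{s/(1-\rho^{2M})}$.*

Fix $t\ge D$ and put $j=t-D$, so that the round $t$ features are $\mathcal H_j$-measurable. Define
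$$p_a=\mathbb P(A_t^*=a\mid\mathcal H_j),\qquad q_a=\mathbb P(A_t=a\mid\mathcal H_j),\qquad u=1-\rho^{MD}.$$
Exact TS has $p_a=q_a$. The next proposition, proved in Appendix B, takes the place of this identity.

**Proposition 2.** *For all $s>1$ and all actions $a$,*
$$p_a^{1/u}\le e^{MD(D-1)(S+S^2/8)}\;q_a\;\|g_j\|_s^{(1/u-1)s/(s-1)}.$$

In this subsection $\lesssim$ hides constants depending on $(S,M,D,K,\beta)$. With the convention $0/0=0$, let
$$V_j=\mathbf B^{-1}+\sigma'(S)\sum_{i\le j}x_{i,A_i}x_{i,A_i}^\top,\qquad h_a=\min\{1,\|x_{t,a}\|_{V_j^{-1}}\},\qquad Y=\max_a\frac{|x_{t,a}^\top(\theta_t-\theta^*)|}{h_a}.$$

We first bound the moments of $Y$. The negative log-density of $\pi_{t-1}$ has Hessian at least $V_j$ on the convex set $\Theta$. By the variance inequality of Brascamp and Lieb (1976), $x^\top\theta$ has variance at most $\|x\|_{V_j^{-1}}^2$ under every exponential tilt of $\pi_{t-1}$. Writing $\bar\theta$ for the mean of $\pi_{t-1}$, it follows that
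$$\pi_{t-1}\left(|x^\top(\theta-\bar\theta)|>y\|x\|_{V_j^{-1}}\right)\le2e^{-y^2/2}.$$
This applies to $\theta^*$ directly, and to $\theta_t$ through Cauchy–Schwarz. Actions with $h_a=1$ contribute at most $2S$ to $Y$. So for $y\ge S$,
$$\mathbb P(Y>2y)\le K\left(2e^{-y^2/2}+\sqrt2\,e^{-y^2/4}\,\mathbb E\|f_t\|_2\right).$$
Since $\|f_t\|_2\le\|g_{t-1}\|_2$, Proposition 1 bounds each moment of $Y$ uniformly in $t$ and $d$.

By (6), $\Delta_t\le LY(h_{A_t}+h_{A_t^*})$. Put $e_t=\mathbb Eh_{A_t}^2\le1$. Cauchy–Schwarz gives
$$\mathbb E[Yh_{A_t}]\lesssim e_t^{1/2}\le e_t^{1-\beta}.$$

For the term involving $A_t^*$, recall that $1-\beta<u$. Choose $k>1$ with $v:=k(1-\beta)<u$, and then $s>1$ with $(1/u-1)s/(s-1)=1/v-1$. As $p_a^{1/v}\le p_a^{1/u}$, Proposition 2 gives $p_a\lesssim q_a^v\|g_j\|_s^{1-v}$. Hölder's inequality, Proposition 1 and $k/v\ge2$ now yield
$$\mathbb Eh_{A_t^*}^k=\sum_a\mathbb E[p_ah_a^k]\lesssim\sum_a\left(\mathbb E[q_ah_a^{k/v}]\right)^v\left(\mathbb E\|g_j\|_s\right)^{1-v}\lesssim e_t^v .$$
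By Hölder again, $\mathbb E[Yh_{A_t^*}]\lesssim e_t^{v/k}=e_t^{1-\beta}$. Summing over rounds and using concavity,
$$BR(T)\lesssim L+LT^\beta\Big(\sum_{t\ge D}e_t\Big)^{1-\beta}.$$

It remains to bound the sum. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that $\sum_{i\le n}\min\{1,\|z_i\|^2_{U_{i-1}^{-1}}\}\le2\log\det U_n$, where $U_i=I+\sum_{l\le i}z_lz_l^\top$. Apply it to the vectors $\sqrt{\sigma'(S)}\,\mathbf B^{1/2}x_{t,A_t}$, separately on each residue class of $t$ modulo $D$. The matrix $V_{t-D}$ includes all earlier rounds in the class of $t$, so
$$\sum_{t\ge D}e_t\le\frac{2D}{\sigma'(S)}\,d\log(1+R^2T/d).\qquad\square$$

### 2.3 Proof of Theorem 2

**Reduction to $d=2$.** Take the product of $\lfloor d/2\rfloor$ copies of a two-dimensional problem, adding an unused coordinate if $d$ is odd. Present the copies consecutively, for $\lfloor T/\lfloor d/2\rfloor\rfloor\ge T/d$ rounds each, and use zero contexts in any remaining rounds. The kernel factorises over copies, and a copy without data is redrawn from its prior. The regrets therefore add, and it suffices to prove $\mathcal R(2,T)\ge cT^\beta$.

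Write $\theta=(\vartheta,\zeta)$. For an interval $I$ and a small $\eta>0$, take the prior $N(0,1)\otimes N(1,\eta^2)$ restricted to $I\times[1-\eta^2,1+\eta^2]$. The coordinate $\zeta$ supplies an almost known intercept. We choose $\eta$ last, after fixing $T$.

**The case $\beta=\frac12$.** This is the standard two-point argument, and it applies to any policy. Take $I=[-1,1]$ and the constant context $(\delta,\tau)$, where $\delta=\min\{1,S-|\tau|\}/(2\sqrt T)$.

For $\vartheta\ge\frac12$ and small $\eta$, the parameters $(\pm\vartheta,\zeta)$ have opposite optimal actions, and a wrong action costs at least $L\sigma'(S)\delta/4$. Their laws for the $T$ classes have Kullback–Leibler divergence at most $T(2\delta)^2/8\le\frac18$. By Pinsker's inequality the two error probabilities sum to at least $\frac34$ in each round. Thus $BR(T)\ge c\sqrt T$.

**The case $\frac12<\beta<\rho^{MD}$.** By the previous case we may assume $T$ is large. Put $k=MD$. Choose $s_0\in(\max\{0,\tau\},S)$ such that $r:=\rho(s_0)^k>\beta$. Let $I=[s_0,S]$, let $I'$ be its middle half, and set
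$$\ell=\log T,\qquad n=\lceil\ell^8\rceil,\qquad h=\sqrt{(1-r)\ell}.$$

The first $n$ contexts are $(1,0)$. All of their classes are revealed, because $\vartheta>\tau$ on $I$. Define $\hat\vartheta$ and $H$ by
$$\hat\vartheta+n\psi'(\hat\vartheta)=\kappa:=\sum_{i\le n}(C_i-\tfrac12),\qquad H=1+n\psi''(\hat\vartheta).$$
By the law of large numbers, $\mathbb P(\hat\vartheta\in I')$ is bounded away from zero. Condition on classes for which $\hat\vartheta\in I'$. Let $\pi$ and $P$ be the resulting posterior and kernel for $\vartheta$, and write $Z=\sqrt H(\vartheta-\hat\vartheta)$. Appendix C proves the following.

**Proposition 3.** *Let $(Z_i)$ be the stationary chain with kernel $P$, in the coordinate $Z$. Uniformly over these data, as $T\to\infty$:*

1. *Both $\mathbb P(Z_0<-h)$ and $\mathbb P(Z_0>h+1)$ are at least $T^{-(1-r)/2-o(1)}$.*
2. *$\mathbb P(Z_0<-h,\ Z_k\ge h)=o(1/T)$.*

Let $y_\pm=\hat\vartheta\pm h/\sqrt H$ and $\epsilon_0=(S-|\tau|)/(2S)$. The context $x(\epsilon,y)=(\epsilon,\tau-\epsilon y)$ has logit $\tau+\epsilon(\vartheta-y)+O(\eta^2)$.

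Present zero contexts until round $T/2$, and divide the remaining rounds into blocks of length $D+1$.

- The first round of each block has the *probe* $x(\eta,y_-)$.
- If the probe is labelled 0, the last round of the block has the *trap* $x(\epsilon_0,y_+)$.
- All other contexts are zero.

For small $\eta$, Assumptions 1 and 2 hold with $R=1$.

Consider an ideal process in which the $\vartheta$-chain keeps the kernel $P$ after round $n$. In it, a probe is labelled 0 exactly when $Z<-h$, and a trap exactly when $Z<h$. This process does not depend on $\eta$. Given the first $n$ classes, it is independent of $\vartheta^*\sim\pi$.

We compare the real process with the ideal one. Whatever its class, a revealed probe multiplies (2) by a factor whose logarithm oscillates by $O(\eta(1+\omega))$ over $\Theta$, and $\mathbb E\omega\le\frac14$. The real and ideal decision boundaries differ by $O(\eta)$, and the ideal samples have densities. So, for fixed $T$, the processes can be coupled with the same $\vartheta^*$ to agree up to and including the first trap labelled 1, with probability tending to one as $\eta\to0$.

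It remains to analyse the ideal process. By (7), its chain has density at most $e^{Sn}$ relative to $\pi$ at round $n$. By (5), it is within $o(1)$ of stationarity in total variation by round $T/2$.

Let $N$ be the number of traps. Under stationarity, Proposition 3 gives $\mathbb EN\ge T^{1-(1-r)/2-o(1)}$, and (5) gives $\operatorname{Var}N\le\frac{1+\rho}{1-\rho}\mathbb EN$. Chebyshev's inequality and a union bound using Proposition 3(2) show that, with probability $1-o(1)$, there are at least $\mathbb EN/2$ traps and all are labelled 0.

As $\eta\to0$, each such trap costs at least $L\sigma'(S)\epsilon_0(\vartheta^*-y_+)^+$. By independence and Proposition 3(1), for small enough $\eta$,
$$BR(T)\ge T^{1-(1-r)/2-o(1)}\cdot n^{-1/2}\,T^{-(1-r)/2-o(1)}=T^{r-o(1)}.$$
Since $r>\beta$, the theorem follows. $\square$

## 3 Hypercontractivity of the Pólya-Gamma Sampler

We reduce Theorem 4 to the following scalar inequalities, which are proved in Appendix D.

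**Proposition 4.** *Let $b,c\in[-S,S]$.*

1. *We have $KL(Q_c\|Q_b)\le\frac\rho2w(c)(b-c)^2$.*
2. *Let $\Lambda$ be a law on $(0,\infty)$ with mean $\bar w$ for which $G(y):=KL(\Lambda\|Q_y)$ is finite. Let $\lambda\in(0,1)$, and suppose that either $\lambda\le\gamma$ or $c+\frac{\lambda-\gamma}{1-\lambda}(c-b)\in[-S,S]$. Then*
$$G(b)\le\frac{G(c)}\lambda+\frac{\rho\bar w}{2(1-\lambda)}(b-c)^2.$$

### 3.1 Preliminaries

For $p>0$ and a probability measure $m$, the Gibbs variational principle states that
$$\log\|f\|_{L^p(m)}=\max_\nu\left\{\int\log f\,\mathrm d\nu-\tfrac1pKL(\nu\|m)\right\}. \tag{8}$$
The maximum is attained at $\mathrm d\nu\propto f^p\,\mathrm dm$.

Let $\nu$ have a bounded density relative to $\pi$. Let $(\xi,\xi_1)$ be the optimal coupling of $\nu$ and $\pi$ for quadratic cost, and let $\nu_v$ be the law of $\xi_v=(1-v)\xi+v\xi_1\in\Theta$. McCann (1997) proves that the negative differential entropy of $\nu_v$ is convex in $v\in[0,1]$. Put
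$$a_i=x_i^\top\xi,\qquad b_i=x_i^\top\xi_1,\qquad \Phi_v(a,b)=(1-v)\psi(a)+v\psi(b)-\psi((1-v)a+vb).$$
The negative log-density of $\pi$ is a convex quadratic plus $\sum_i\psi(x_i^\top\theta)$. Therefore
$$KL(\nu_v\|\pi)\le(1-v)KL(\nu\|\pi)-\mathbb E\sum_i\Phi_v(a_i,b_i). \tag{9}$$

Now let $\omega$ have conditional law $\Lambda_\xi$ given $\xi$, and let $\mathcal N$ be the law of $(\xi,\omega)$. A subscript $\omega$ denotes a marginal. The chain rule gives
$$KL(\mathcal N\|\Pi)=KL(\nu\|\pi)+\mathbb E\,KL(\Lambda_\xi\|Q_\xi). \tag{10}$$
Data processing applied to $(\xi_v,\omega)$, with the chain rule and convexity, gives
$$KL(\mathcal N_\omega\|\Pi_\omega)\le KL(\nu_v\|\pi)+\mathbb E\,KL(\Lambda_\xi\|Q_{\xi_v}). \tag{11}$$

By (1), $G(y)=G(0)+\bar wy^2/2-\psi(y)$. Hence, for $c=(1-v)a+vb$,
$$\Phi_v(a,b)=\tfrac{\bar w}2v(1-v)(a-b)^2+G(c)-(1-v)G(a)-vG(b). \tag{12}$$

Finally, a law $\Lambda$ on $(0,\infty)^n$ with marginals $\Lambda_i$ satisfies
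$$KL(\Lambda\|Q_\theta)=KL(\Lambda\|\otimes_i\Lambda_i)+\sum_iKL(\Lambda_i\|Q_{x_i^\top\theta}).$$
So for $\varkappa\ge1$, scalar upper bounds on $G(c)-\varkappa G(a)$ can be summed over coordinates to bound $KL(\Lambda\|Q_{\xi_v})-\varkappa KL(\Lambda\|Q_\xi)$.

### 3.2 Proof of Theorem 4

Define $Jf(\omega)=\mathbb E_\Pi[f(\theta)\mid\omega]$ and $J^*g(\theta)=\mathbb E_\Pi[g(\omega)\mid\theta]$, so that $P=J^*J$. For $q>0$, put $p=\gamma+\rho q$, so that $p-1=\rho(q-1)$.

We show that $\|Jf\|_q\le\|f\|_p$ for $q>1$, that $\|Jf\|_q\ge\|f\|_p$ for $q<1$, and that the same holds for $J^*$. By approximation we may take all functions to be bounded above and away from zero.

**Step 1: $q>1$.** Let $q'=q/(q-1)$ and $v=\gamma/p$. Then $1-v=\rho q/p=q'-q'/p$. Apply Proposition 4(2) to the pair $(b,a)$ with $\lambda=\gamma/q'\le\gamma$. Since $1-\lambda=p/q$,
$$vG(b)\le\tfrac{q'}pG(a)+\tfrac{\bar w}2v(1-v)(a-b)^2.$$
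With (12), this gives $G(c)-\Phi_v(a,b)\le q'G(a)$.

Take $\mathrm d\mathcal N\propto f(\theta)g(\omega)\,\mathrm d\Pi$, with first marginal $\nu$. Summing over coordinates and using (9)–(11),
$$KL(\mathcal N_\omega\|\Pi_\omega)\le(1-v)KL(\nu\|\pi)+q'\,\mathbb E\,KL(\Lambda_\xi\|Q_\xi)=q'KL(\mathcal N\|\Pi)-\tfrac{q'}pKL(\nu\|\pi).$$
It follows from (8) that
$$\log\mathbb E_\Pi[fg]=\mathbb E_{\mathcal N}\log(fg)-KL(\mathcal N\|\Pi)\le\log\|f\|_p+\log\|g\|_{q'}.$$
Thus $J$ is a contraction from $L^p$ to $L^q$, and $J^*$ is a contraction from $L^{q'}$ to $L^{p'}$, where $p'=p/(p-1)$. As $q'-1=\rho(p'-1)$, this proves the claim for both operators.

**Step 2: $q<1$, the operator $J^*$.** Let $v=1-q/p=\gamma(1-q)/p$ and $\lambda=\gamma/p$. Then $1-\lambda=\rho q/p$, and
$$c+\tfrac{\lambda-\gamma}{1-\lambda}(c-b)=c+\tfrac v{1-v}(c-b)=a\in[-S,S].$$
So Proposition 4(2) applies, and gives
$$vG(b)\le(1-q)G(c)+\tfrac{\bar w}2v(1-v)(a-b)^2.$$
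With (12), this gives $G(c)-\Phi_v(a,b)/q\le G(a)/p$.

Take $\mathrm d\mathcal N\propto g(\omega)^p\,\mathrm d\Pi$, with first marginal $\nu$. Use (8) twice, and then (9), the scalar bound and (10):
$$\begin{aligned}\log\|J^*g\|_q&\ge\mathbb E\log J^*g(\xi_v)-\tfrac1qKL(\nu_v\|\pi)\\&\ge\mathbb E\log g(\omega)-\mathbb E\,KL(\Lambda_\xi\|Q_{\xi_v})-\tfrac1qKL(\nu_v\|\pi)\\&\ge\mathbb E\log g(\omega)-\tfrac1pKL(\mathcal N\|\Pi)=\log\|g\|_p.\end{aligned}$$

**Step 3: $q<1$, the operator $J$.** Let $v=\gamma/p$ and $\lambda=(1-q)v$. Then $1-\lambda=q/p$ and $1-v=\rho(1-\lambda)$. For $\Lambda=Q_{(1-\lambda)a+\lambda b}$, Proposition 4(1) gives
$$(1-\lambda)G(a)+\lambda G(b)\le\tfrac{\rho\bar w}2\lambda(1-\lambda)(a-b)^2=\tfrac{\bar w}2\lambda(1-v)(a-b)^2.$$
Multiplying (12) by $1-q$ shows that this is equivalent to
$$qG(a)+(1-q)G(c)\le(1-q)\Phi_v(a,b).$$

Take $\mathrm d\nu\propto f^p\,\mathrm d\pi$ and $\Lambda_\xi=Q_{\xi_\lambda}$, which is a product law. Summing over coordinates and using (9)–(11),
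$$qKL(\mathcal N\|\Pi)+(1-q)KL(\mathcal N_\omega\|\Pi_\omega)\le\tfrac qpKL(\nu\|\pi).$$
Apply (8) to the marginal law of $\omega$, and again conditionally on $\omega$:
$$\begin{aligned}\log\|Jf\|_q&\ge\mathbb E\log f(\xi)-KL(\mathcal N\|\Pi)-\tfrac{1-q}qKL(\mathcal N_\omega\|\Pi_\omega)\\&\ge\mathbb E\log f(\xi)-\tfrac1pKL(\nu\|\pi)=\log\|f\|_p.\end{aligned}$$

**Step 4: iteration.** Applying Step 1 a total of $2k$ times proves (3).

For (4), write $P^k=J_k^*J_k$, where $J_k=\cdots J^*J$ has $k$ alternating factors. Steps 2 and 3 give $\|J_kf\|_q\ge\|f\|_{1-\rho^k(1-q)}$ for $0<q<1$. Letting $q\downarrow0$ gives $\exp\mathbb E_\Pi\log J_kf\ge\|f\|_{1-\rho^k}$. By Jensen's inequality,
$$\int g\,P^kf\,\mathrm d\pi=\mathbb E_\Pi[J_kf\cdot J_kg]\ge\exp\left(\mathbb E_\Pi\log J_kf+\mathbb E_\Pi\log J_kg\right)\ge\|f\|_{1-\rho^k}\|g\|_{1-\rho^k}.\qquad\square$$

## 4 Conclusion

The worst-case regret exponent of PG-TS equals the autocorrelation of its chain over the reaction time of the contexts, or $\frac12$ if that is larger. This is consistent with the insensitivity to $M$ that Dumitrascu et al. (2018) and Grant and Leslie (2021) observed with non-reactive contexts. It also shows that correct marginal distributions do not ensure good decisions, since the chain in the lower bound is asymptotically stationary while it is being exploited.

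The results concern Bayesian regret under a correctly specified, restricted Gaussian prior, with exact draws from (2). The hard instances depend on $T$, and we have not determined the subpolynomial factor when $\rho^{MD}\ge\frac12$. For $D=1$, the upper bound uses nothing about the sampler beyond reversibility, (3) and (4). It therefore applies to any other sampler for these posteriors that has those properties.

## A Proof of Proposition 1

On $\{A_t=a\}$, equation (7) gives $\|g_t\|_s\le e^S\|f_t\|_s/\mathbb P(A_t=a\mid\mathcal H_{t-1})$. Averaging over $a$,
$$\mathbb E\left[\|g_t\|_s\mid\mathcal H_{t-1}\right]\le Ke^S\|f_t\|_s.$$
Let $\bar s=1+\rho^{2M}(s-1)$. By (3), interpolation of norms and $\|g_{t-1}\|_1=1$,
$$\|f_t\|_s\le\|g_{t-1}\|_{\bar s}\le\|g_{t-1}\|_s^{\chi},\qquad\chi=\frac{1-1/\bar s}{1-1/s}=1-\frac{1-\rho^{2M}}{\bar s}.$$
Jensen's inequality yields $\mathbb E\|g_t\|_s\le Ke^S(\mathbb E\|g_{t-1}\|_s)^\chi$. Since $g_0=1$, induction gives $\mathbb E\|g_t\|_s\le(Ke^S)^{1/(1-\chi)}$. The claim follows from $\bar s\le s$. $\square$

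## B Proof of Proposition 2

An additional observation with latent variable $\omega$ multiplies (2) by a factor whose logarithm oscillates by at most $S+\omega S^2/2$ over $\Theta$. The normalised density is therefore at least $e^{-S-\omega S^2/2}$ times its previous value. The laws of the other latent variables, given the current state, are unchanged.

For $j\le i<t$, the kernel $P_i$ uses at most $D-1$ more observations than $P_j$. By Jensen's inequality and $\mathbb E\omega\le\frac14$,
$$P_i(\theta,\cdot)\ge e^{-(D-1)(S+S^2/8)}P_j(\theta,\cdot).$$
This holds whatever those observations are, so it can be applied to each of the $MD$ iterations from $\theta_j$ to $\theta_t$. With (4),
$$e^{MD(D-1)(S+S^2/8)}q_a\ge\int g_j\,P_j^{MD}\mathbb I\{\alpha_t=a\}\,\mathrm d\pi_j\ge\|g_j\|_u\,p_a^{1/u}.$$
Finally, interpolating $\|g_j\|_1=1$ between the exponents $u<1<s$ gives
$$\|g_j\|_u\ge\|g_j\|_s^{-(1/u-1)s/(s-1)}.\qquad\square$$

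## C Proof of Proposition 3

Constants here depend only on $s_0$, $S$ and $k$. Note that $\sqrt n\ge\ell^4$.

**Part 1.** Measured from its value at zero, the negative log-density of $Z_0$ is $z^2/2+O(|z|^3/\sqrt n)$. It is also at least $cz^2$ throughout the support, because $\psi''\ge\psi''(S)$. The support contains $[-\ell,\ell]$ for large $T$.

On this interval, the density of $Z_0$ is thus within constant factors of the standard normal density, and $\mathbb P(|Z_0|>\ell)=O(e^{-c\ell^2})$. Both probabilities in Part 1 are at least $ce^{-(h+2)^2/2}=T^{-(1-r)/2-o(1)}$.

**Part 2.** Let $V=1+nw(\hat\vartheta)$ and $\hat\rho=1-H/V=\rho(\hat\vartheta)+O(1/n)$. From (1),
$$\kappa=\hat\vartheta V,\qquad -yw'(y)=y^2\operatorname{Var}_{Q_y}(\omega)=w(y)-\psi''(y). \tag{13}$$

Consider one iteration from a state $\vartheta$ with $Z=O(\ell)$. Write the sum of the latent variables as $W=nw(\vartheta)+\sqrt n\,U$. Generate the next state by rejection sampling, with first proposal
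$$\frac\kappa{1+W}+\frac{U'}{\sqrt{1+W}},$$
where $U'\sim N(0,1)$ is independent of $U$.

The laws $Q_y$, for $y\in I$, have uniformly bounded exponential moments near zero. So $|U|,|U'|\le\ell$ outside an event of probability $O(e^{-c\ell^2})$. When these bounds hold,
$$1+W-V=nw'(\hat\vartheta)(\vartheta-\hat\vartheta)+\sqrt n\,U+O(\ell^2)=O(\sqrt n\,\ell).$$
The proposal is then within $O(\ell/\sqrt n)$ of $\hat\vartheta$, so it lies in $I$ and is accepted. Expanding it and using (13), the next state satisfies
$$Z'=\hat\rho Z+X+O(\ell^2/\sqrt n),\qquad X=-\frac{\hat\vartheta\sqrt{nH}}V\,U+\sqrt{\frac HV}\,U'.$$

Given the current state, $X$ has mean zero. By (13), its variance is
$$\frac{H(V-H)}{V^2}+\frac HV+O(\ell/\sqrt n)=1-\hat\rho^2+O(\ell/\sqrt n).$$
Expanding the cumulant generating function of $Q_\vartheta$ gives, for $|\lambda|\le\ell$,
$$\log\mathbb E[e^{\lambda X}\mid Z]=\tfrac12\lambda^2(1-\hat\rho^2)+O(\ell^3/\sqrt n).$$

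Let $\mathcal G$ be the event that $|Z_0|\le\ell$ and that $|U|,|U'|\le\ell$ in each of the $k$ iterations. Then $\mathbb P(\mathcal G^c)=O(e^{-c\ell^2})=o(1/T)$. With $\hat r=\hat\rho^k$, on $\mathcal G$ we have
$$Z_k-Z_0=-(1-\hat r)Z_0+\sum_{i=1}^k\hat\rho^{\,k-i}X_i+O(\ell^{-2}).$$
Successive conditioning gives, for $0\le\lambda\le\ell$,
$$\mathbb E\left[e^{\lambda(Z_k-Z_0)};\mathcal G\right]\le C\exp\left\{\tfrac12\lambda^2\left[(1-\hat r)^2+1-\hat r^2\right]\right\}=Ce^{\lambda^2(1-\hat r)}.$$
Taking $\lambda=h/(1-\hat r)=O(\sqrt\ell)$ in Markov's inequality,
$$\mathbb P(Z_k-Z_0\ge2h)\le CT^{-(1-r)/(1-\hat r)}+o(1/T).$$
Since $\hat\vartheta\in I'$ and $\rho(\cdot)$ is strictly increasing on $I$, the difference $\hat r-r$ is bounded below by a positive constant for large $T$. The right-hand side is therefore $o(1/T)$. $\square$

## D Proof of Proposition 4

In this appendix $\pi$ denotes the number. For $z>-\pi^2$, define
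$$\Psi(z)=-\log\int e^{-z\omega/2}\,\mathrm dQ_0=\log\cosh\frac{\sqrt z}2=\sum_{i\ge1}\log\left(1+\frac z{\pi^2(2i-1)^2}\right).$$
The tilted law $\mathrm d\widetilde Q_z\propto e^{-z\omega/2}\,\mathrm dQ_0$ has mean $m(z)=2\Psi'(z)$, which decreases from $\infty$ to $0$. The function $|\Psi''|$ is decreasing. We have $\widetilde Q_{y^2}=Q_y$, and differentiating $\psi(y)=\Psi(y^2)$ twice gives
$$2y^2|m'(y^2)|=4y^2|\Psi''(y^2)|=\rho(y)w(y). \tag{14}$$
The product formula for $\sinh$ gives
$$m(z)^{-2}=4z\coth^2\frac{\sqrt z}2=4z+16\prod_{i\ge1}\left(1+\frac z{4\pi^2i^2}\right)^{-2}.$$
The product is log-convex, so $m^{-2}$ is convex. Equivalently, $|m'|/m^3$ is non-decreasing.

**A Lipschitz bound.** Fix $z$ and write $\bar w=m(z)$. Let
$$G_z(y)=KL(\widetilde Q_z\|Q_y)=\frac12\int_z^{y^2}(\bar w-m(s))\,\mathrm ds.$$
We claim that, if $z\le c^2$, then
$$\sqrt{G_z(b)}\le\sqrt{G_z(c)}+\sqrt{\rho\bar w/2}\;|b-c|. \tag{15}$$
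As $G_z$ is even, we may assume $b,c\ge0$.

Take $0<y\le S$ with $y^2>z$. For $s\le y^2$ we have $|m'(s)|\le m(s)^3|m'(y^2)|/w(y)^3$. Substituting $x=m(s)$ and using (14),
$$G_z(y)\ge\frac{w(y)^3}{2|m'(y^2)|}\int_{w(y)}^{\bar w}\frac{\bar w-x}{x^3}\,\mathrm dx=\frac{y^2(\bar w-w(y))^2}{2\rho(y)\bar w}\ge\frac{G_z'(y)^2}{2\rho\bar w}.$$
So $\sqrt{G_z}$ is $\sqrt{\rho\bar w/2}$-Lipschitz on $\{y\in[0,S]:y^2\ge z\}$. This proves (15) when $b^2\ge z$.

Otherwise $z=y_0^2$ with $b<y_0\le c$. Then $G_z(y_0)=G_z'(y_0)=0$, and on $[0,y_0]$,
$$G_z''=w(y_0)-\psi''\le w(y_0)-\psi''(y_0)\le\rho\bar w.$$
Hence $G_z(b)\le\rho\bar w(c-b)^2/2$, and (15) holds again.

Taking $z=c^2$ in (15) proves Part 1.

**Part 2 when $\bar w\ge w(c)$.** Choose $z\le c^2$ with $m(z)=\bar w$. The laws $\Lambda$ and $\widetilde Q_z$ have the same mean, so $G=G_z+KL(\Lambda\|\widetilde Q_z)$. Since $1/\lambda\ge1$, it suffices to treat $G_z$. The result follows by squaring (15) and using $(x+y)^2\le x^2/\lambda+y^2/(1-\lambda)$.

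**Part 2 when $\bar w<w(c)$.** Put
$$\delta=\frac{\lambda(c-b)}{1-\lambda},\qquad\epsilon=1-\frac\gamma\lambda<1,\qquad u=2c\delta+\epsilon\delta^2=\frac\lambda{1-\lambda}\left[c^2-b^2+\frac{\rho(b-c)^2}{1-\lambda}\right].$$
By (1),
$$G(b)-G(c)=KL(Q_c\|Q_b)+\tfrac12(\bar w-w(c))(b^2-c^2).$$
Combining this with Part 1 gives
$$\frac\lambda{1-\lambda}\left[\frac{G(c)}\lambda+\frac{\rho\bar w(b-c)^2}{2(1-\lambda)}-G(b)\right]\ge G(c)+\tfrac12(\bar w-w(c))u+\tfrac12\rho w(c)\delta^2.$$
We must show that the right-hand side is non-negative. This is immediate if $u\le0$.

Suppose $u>0$. By the variational principle, the first two terms sum to at least $-\Gamma(u)$, where
$$\Gamma(u)=\log\int e^{-u(\omega-w(c))/2}\,\mathrm dQ_c=u^2\int_0^1(1-s)\,|\Psi''(c^2+su)|\,\mathrm ds.$$
It remains to prove $\Gamma(u)\le\frac12\rho w(c)\delta^2$. Note that $\Gamma(u)/u^2$ is non-increasing for $u>0$.

If $\lambda\le\gamma$, then $\epsilon\le0$ and $0<u\le2c\delta$. By (14),
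$$\Gamma(u)\le2c^2|\Psi''(c^2)|\,\delta^2\le\tfrac12\rho w(c)\delta^2.$$

If $\lambda>\gamma$, then $0<\epsilon<1$, and $a:=c+\epsilon\delta$ lies in $[-S,S]$ by hypothesis. Since $a^2-c^2=\epsilon u$, Part 1 gives
$$\Gamma(u)\le\frac{\Gamma(\epsilon u)}{\epsilon^2}=\frac{KL(Q_c\|Q_a)}{\epsilon^2}\le\tfrac12\rho w(c)\delta^2.\qquad\square$$

## E Proof of Theorem 3

We may take $D=1$. All constants below are universal. Put $\epsilon=1/(S+1)$, so that $\rho^M\le e^{-\gamma M}\le\epsilon/8$.

Condition on $\mathcal H_{t-1}$ and write $p=p_1$, $q=q_1$ and $g=g_{t-1}$. Let $\phi(\theta)$ be $\sigma(x_t^\top\theta)$ minus its mean under $\pi_{t-1}$, and let $s_t=\|\phi\|_2$.

**Moments of $\phi$.** The fourth and second norms of a log-concave real random variable are comparable (Borell, 1974). Apply this to the difference of two independent copies of $x_t^\top\theta$. Since $e^{-S}/4\le\sigma'\le1/4$ on $[-S,S]$, we obtain $\|\phi\|_4\le Ce^Ss_t$. Define $k$ by $1/k=1/2-\epsilon/4$. Interpolation gives
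$$\|\phi\|_k\le(Ce^S)^\epsilon s_t\le C's_t.$$
By Hölder's inequality, $\int f_t\phi^2\,\mathrm d\pi_{t-1}\le Cs_t^2\|f_t\|_{2/\epsilon}$.

**Regret in one round.** By (6),
$$\Delta_t\le L\left(\mathbb I\{A_t=1\}+\mathbb I\{A_t^*=1\}\right)\left(|\phi(\theta_t)|+|\phi(\theta^*)|\right).$$
Bound the $(A_t,\theta_t)$ term by Cauchy–Schwarz, the $(A_t^*,\theta^*)$ term by Hölder, and the other two by conditional independence. This gives
$$\mathbb E[\Delta_t\mid\mathcal H_{t-1}]\le CLs_t\,\|f_t\|_{2/\epsilon}^{1/2}\left(\sqrt q+p^{1/2+\epsilon/4}\right).$$
By (3) and interpolation, $\|f_t\|_{2/\epsilon}\le\|g\|_{1+\epsilon/32}\le\|g\|_2^{\epsilon/16}$. In Proposition 2 we have $1/u\le1+\epsilon/7$, so taking $s=2$ gives $p^{1+\epsilon/2}\le q\|g\|_2^{2\epsilon/7}$. As $\|g\|_2\ge1$,
$$\mathbb E[\Delta_t\mid\mathcal H_{t-1}]\le CL\sqrt q\,s_t\,\|g\|_2^{\epsilon/2}.$$
Proposition 1 and Jensen's inequality give $\mathbb E\|g\|_2^\epsilon\le(2e^S)^{2\epsilon/(1-\rho^{2M})}\le e^3$. By Cauchy–Schwarz,
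$$BR(T)\le CL\Big(T\sum_t\mathbb E\left[\mathbb I\{A_t=1\}s_t^2\right]\Big)^{1/2}.$$

**Total information.** We finish with the covering argument of Neu et al. (2022). Let $\mathcal L(\theta)$ be the likelihood of all revealed classes. Pinsker's inequality in each round, followed by telescoping of the predictive probabilities, gives
$$2\sum_t\mathbb E\left[\mathbb I\{A_t=1\}s_t^2\right]\le\mathbb E\log\frac{\mathcal L(\theta^*)}{\int\mathcal L\,\mathrm d\pi_0}.$$
The set $\Theta$ lies in the ball of radius $S$ for the seminorm $\sup_{x\in\mathcal X}|x^\top\theta|$. It can therefore be partitioned into at most $(1+2ST)^d$ cells of diameter at most $2/T$. On each cell $\log\mathcal L$ varies by at most 2.

The right-hand side is thus at most 2 plus the entropy of the cell containing $\theta^*$, and hence at most $2+d\log(1+2ST)$. $\square$
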